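\documentclass[preprint,11pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\yr}{y_{\mathrm{ref}}}
\newcommand{\dyr}{\dot y_{\mathrm{ref}}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}

\title{Funnel Control for Langevin Dynamics:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Berger and N\"uske on
funnel control of the mean value of Langevin dynamics, under their growth
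conditions on the potential and their conditions on the parameters and initial
data. A sign in the energy balance bounds the mean energy whether or not the
tracking error lies in the funnel. This removes the bootstrap from the original
argument and leaves two scalar differential inequalities. The original
statement needs a correction when the biasing matrix is ill-conditioned. We
prove it unchanged for every matrix of condition number at most two, show that
it is false for every other matrix, and prove it for all matrices with one
constant adjusted.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In this paper, we revisit the proof that a funnel controller can keep the mean
value of a Langevin stochastic differential equation (SDE) close to a reference
signal. Funnel control goes back to Ilchmann, Ryan and Sangwin~\cite{IRS02} and
is surveyed in~\cite{BIR25}. It enforces a time-varying bound on the tracking
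error by raising the gain as the error approaches that bound. If the input is
bounded, one needs in addition an inequality saying that the input can
overpower the other forces in the system, see~\cite{IT04,HIR10}.

Funnel control of a mean value was studied for Ornstein--Uhlenbeck processes by
Berger~\cite{B21}. Berger and N\"uske~\cite[Thm.~4.1]{BN22} treated
non-quadratic potentials, with the control acting through a symmetric positive
definite biasing matrix~$A$. Theirs is the only earlier proof of that theorem
known to us.\footnote{All statements about~\cite{BN22} refer to the arXiv
version. Universit\"at Paderborn hosts a manuscript with the same title and a
different abstract, whose full text we have not compared.} It is a bootstrap.
The mean energy is estimated using a bound on the error, and the error is
estimated using a bound on the mean energy. An exit time and an argument by
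contradiction close the circle.

We show that the first of these dependencies is unnecessary. The error~$e$
enters the energy balance through the term $(Au)^\top Ae$. The input~$u$ is a
nonpositive multiple of~$e$, so this term can be dropped. The mean energy is
therefore bounded for all times before anything is known about the error, and
one more differential inequality confines the error to the funnel. We keep two
ideas of~\cite{BN22}: the saturated extension of the feedback and the use of
the mean energy. The estimate near the funnel boundary is of the kind customary
in funnel control, cf.~\cite{HIR10,BIR25}. No result of~\cite{BN22} is used.

The theorem cannot be proved for all~$A$ exactly as printed. Step~2c of its
proof uses $e^\top Ae\ge\|A\|\,\|e\|^2$, which holds for all~$e$ only if $A$ is
a multiple of the identity. We obtain the printed statement whenever
$\|A\|\le2\lambda_{\min}(A)$, and we give a counterexample for each~$A$ with
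$\|A\|>2\lambda_{\min}(A)$. For arbitrary~$A$ we prove the statement with the
right-hand side of its feasibility inequality multiplied by
$2\lambda_{\min}(A)/\|A\|$.

Section~\ref{sec:problem} fixes the setting, and Section~\ref{sec:solutions}
supplies the existence lemma. Section~\ref{sec:feasibility} contains the
feasibility theorem and its proof. The counterexample is given in
Section~\ref{sec:example}, and Section~\ref{sec:conclusion} sums up.

\paragraph{Nomenclature}
We write $\R_{\ge0}=[0,\infty)$. The Euclidean norm and the induced matrix norm
are denoted by $\|\cdot\|$, the essential supremum norm by $\|\cdot\|_\infty$,
and expectation by~$\E$. The space $W^{1,\infty}(\R_{\ge0},\R^n)$ consists of
the bounded Lipschitz functions. Relations involving time derivatives are meant
almost everywhere.

\section{Problem statement}\label{sec:problem}

\subsection{System class}

Let $(B_t)_{t\ge0}$ be a standard Brownian motion in~$\R^d$, and let
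$A\in\R^{d\times d}$ be symmetric and positive definite. The system, with
deterministic input~$u$ and output~$y$, is
\begin{equation}\label{eq:sde}
 \dd X_t=-\big(\nabla V(X_t)+A(X_t-u(t))\big)\,\dd t+\sqrt2\,\dd B_t,
 \qquad y(t)=\E[X_t].
\end{equation}
Throughout, we put
\[
 a:=\|A\|,\qquad m:=\lambda_{\min}(A),\qquad W(x):=V(x)+\tfrac12x^\top Ax .
\]
In this notation the assumptions of~\cite{BN22} read as follows, with constants
$c_1,\dots,c_4>0$.
\begin{enumerate}
\item[\textbf{(A1)}] $V\in C^2(\R^d,\R)$ is nonnegative and has a globally
Lipschitz gradient.
\item[\textbf{(A2)}] $\Delta W-\|\nabla W\|^2\le-c_1W+c_2$ on $\R^d$.
\item[\textbf{(A3)}] $\|\nabla V\|\le c_3W+c_4$ on $\R^d$.
\end{enumerate}

\subsection{Control objective}

Fix a reference signal $\yr\in W^{1,\infty}(\R_{\ge0},\R^d)$ and a funnel
boundary $\psi\in W^{1,\infty}(\R_{\ge0},\R)$ with
$\lambda:=\inf_{t\ge0}\psi(t)>0$. The error $e:=y-\yr$ should keep a uniform
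distance from the boundary:
\begin{equation}\label{eq:goal}
 \exists\,\eps>0\ \ \forall\,t\ge0:\quad\|e(t)\|<\psi(t)-\eps .
\end{equation}

\section{Solutions of the mean-field equation}\label{sec:solutions}

We use the solution concept of~\cite{BN22}. An initial value $X_0=Z$ is
\emph{admissible} if it is square integrable and independent of~$B$. A
\emph{solution} on $[0,T]$ is a continuous process, adapted to the completed
filtration of $Z$ and~$B$, which satisfies the SDE in integral form and has
$\E\int_0^T\|X_t\|^2\,\dd t<\infty$. A solution on $\R_{\ge0}$ is one on every
$[0,T]$. Uniqueness is up to indistinguishability.

Under feedback the drift depends on $\E[X_t]$. The following lemma is a
standard fact about such equations, cf.~\cite{S91}. For completeness we include
the usual contraction proof, with Bielecki's exponential weight.

\begin{lemma}\label{lem:exist}
Let $f:\R_{\ge0}\times\R^d\times\R^d\to\R^d$ be continuous and $L$-Lipschitz in
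each of its last two arguments, and let $Z$ be admissible. Then
\begin{equation}\label{eq:mf}
 X_t=Z+\int_0^tf(s,X_s,\E[X_s])\,\dd s+\sqrt2\,B_t
\end{equation}
has a unique solution on every $[0,T]$, and hence on $\R_{\ge0}$.
\end{lemma}

\begin{proof}
The right-hand side of~\eqref{eq:mf} defines a self-map $\Phi$ of the Hilbert
space of progressively measurable processes with
$\|Y\|_\beta^2:=\E\int_0^T\exp(-2\beta t)\|Y_t\|^2\,\dd t<\infty$. Jensen's
inequality gives $\|\E[Y]\|_\beta\le\|Y\|_\beta$, and Young's convolution
inequality gives $\|\int_0^\cdot Y_s\,\dd s\|_\beta\le\|Y\|_\beta/\beta$. Thus
$\Phi$ is a contraction for $\beta>2L$. The solutions are exactly the
continuous representatives $\Phi(X)$ of its fixed points~$X$.
\end{proof}

\section{Feasibility of the funnel controller}\label{sec:feasibility}

The controller of~\cite{BN22}, with gain parameter $\alpha>0$, is
\begin{equation}\label{eq:control}
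 u(t)=-\alpha\tanh\left(\frac1{\psi(t)-\|e(t)\|}\right)e(t).
\end{equation}
We state the result for a free energy level $\kappa>0$, using the abbreviations
\begin{equation}\label{eq:MH}
 M:=a\alpha\|\psi\|_\infty,\qquad H:=c_3\kappa+c_4+a\|\yr\|_\infty .
\end{equation}
Here $M$ bounds the control force~$Au$, and $H$ will bound the force that the
controller has to overcome. The formulation of~\cite{BN22} corresponds to one
particular~$\kappa$, see Corollary~\ref{cor:BN}.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and let $\alpha,\kappa>0$ satisfy
\begin{gather}
 c_2+MH\le c_1\kappa,\label{eq:C1}\\
 H+\|\dyr\|_\infty+\|\dot\psi\|_\infty<m(1+\alpha)\lambda.\label{eq:C2}
\end{gather}
Let $X_0=Z$ be admissible with
\begin{equation}\label{eq:init}
 \E[W(Z)]\le\kappa,\qquad\|\E[Z]-\yr(0)\|<\psi(0).
\end{equation}
Then the closed loop \eqref{eq:sde}, \eqref{eq:control} has a unique solution
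on $\R_{\ge0}$, and this solution satisfies~\eqref{eq:goal}.
\end{theorem}

\begin{proof}
\emph{Step 1: We extend the feedback.} Let $\theta(s):=\tanh(1/s)$ for $s>0$
and $\theta(s):=1$ for $s\le0$. This function is nonincreasing, and it is
$1$-Lipschitz because it is continuous and
$|\theta'(s)|=(s\cosh(1/s))^{-2}\le1$ for $s>0$. Let $P_t$ be the nearest-point
projection onto the closed ball of radius $\psi(t)$ about the origin. The
feedback
\begin{equation}\label{eq:ext}
 u=-\alpha\,\theta\big(\psi(t)-\|e\|\big)\,P_te
\end{equation}
agrees with~\eqref{eq:control} inside the funnel. It is continuous in $(t,e)$,
and both factors are bounded and $1$-Lipschitz in~$e$. So by
Lemma~\ref{lem:exist} the system \eqref{eq:sde}, \eqref{eq:ext} has a unique
solution~$X$ on $\R_{\ge0}$. At all times, $u$ is a nonpositive multiple of~$e$
and $\|Au\|\le M$.

\emph{Step 2: We bound the mean energy.} Put
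\[
 z(t):=\E[W(X_t)],\qquad w(t):=\E[\nabla V(X_t)]+A\yr(t).
\]
Then $\E[\nabla W(X_t)]=w+Ae$, and $\|w\|\le H+c_3(z-\kappa)$ by~(A3). The
drift in~\eqref{eq:sde} is $Au-\nabla W$, so It\^o's formula gives
\[
 \dd W(X_t)=\big(\Delta W-\|\nabla W\|^2+(Au)^\top\nabla W\big)(X_t)\,\dd t
 +\sqrt2\,\nabla W(X_t)^\top\dd B_t .
\]
By~(A1), $\Delta W$ is bounded and $\nabla W$ grows at most linearly. Since
$\E\int_0^T\|X_t\|^2\,\dd t<\infty$, the stochastic integral has mean zero and
Fubini's theorem applies to the drift. Hence $z$ is locally absolutely
continuous. Using (A2), then $(Au)^\top Ae\le0$, and then~\eqref{eq:C1}, we get
\begin{align*}
 \dot z&\le-c_1z+c_2+(Au)^\top(w+Ae)\\
 &\le-c_1z+c_2+M\big(H+c_3(z-\kappa)\big)\ \le\ (c_3M-c_1)(z-\kappa).
\end{align*}
As $z(0)\le\kappa$, Gr\"onwall's lemma yields $z\le\kappa$, and so $\|w\|\le H$
on all of $\R_{\ge0}$.

\emph{Step 3: We bound the error.} Taking expectations in~\eqref{eq:sde} gives
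\[
 \dot e=-A(e-u)-w-\dyr .
\]
For $0<\eps<\min\{\lambda,\psi(0)-\|e(0)\|\}$ let
$g:=\max\{\|e\|-\psi+\eps,0\}$. This function is locally absolutely continuous,
$g(0)=0$, and $\dot g=0$ almost everywhere on $\{g=0\}$. On $\{g>0\}$ we have
$\|e\|\ge\lambda-\eps>0$ and $\|u\|\ge\alpha\theta(\eps)(\lambda-\eps)$. Since
$-u$ points along~$e$, it follows that there
\begin{align*}
 \dot g&\le-m\big(\|e\|+\|u\|\big)+\|w\|+\|\dyr\|+|\dot\psi|\\
 &\le-m\big(1+\alpha\theta(\eps)\big)(\lambda-\eps)
   +H+\|\dyr\|_\infty+\|\dot\psi\|_\infty .
\end{align*}
By~\eqref{eq:C2}, the last line is negative for small~$\eps$. For such~$\eps$
we get $g\equiv0$, that is, $\|e\|\le\psi-\eps$. Thus $X$
satisfies~\eqref{eq:goal} with $\eps/2$ and solves \eqref{eq:sde},
\eqref{eq:control}.

By Lemma~\ref{lem:exist}, any solution of \eqref{eq:sde}, \eqref{eq:control}
agrees with~$X$ for as long as its error stays inside the funnel. That error is
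continuous and meanwhile keeps distance~$\eps$ from the boundary. It therefore
never reaches the boundary, which proves uniqueness.
\end{proof}

We now read off the theorem of Berger and N\"uske. With $\gamma=1$, the
hypotheses and the conclusion below are those of~\cite[Thm.~4.1]{BN22}, apart
from the requirement $\gamma\le2m/a$.

\begin{corollary}\label{cor:BN}
Assume (A1)--(A3). Let $\alpha>0$, $M=a\alpha\|\psi\|_\infty$ and
$q:=\lambda/\|\psi\|_\infty$. Suppose that $c_3M=pc_1$ with $p\in(0,1)$, and
that
\begin{equation}\label{eq:BN}
 \frac{c_4+c_2c_3/c_1+ap\|\psi\|_\infty+a\|\yr\|_\infty}{1-p}
 +\|\dyr\|_\infty+\|\dot\psi\|_\infty<\gamma\,\frac{pqc_1}{2c_3}
\end{equation}
for some $\gamma\le2m/a$. Let $Z$ be admissible and satisfy~\eqref{eq:init}
with
\begin{equation}\label{eq:kappa}
 \kappa:=\frac{c_2+c_4M+aM(\|\psi\|_\infty+\|\yr\|_\infty)}{c_1-c_3M}.
\end{equation}
Then \eqref{eq:sde}, \eqref{eq:control} has a unique solution on $\R_{\ge0}$,
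and this solution satisfies~\eqref{eq:goal}. In particular,
\cite[Thm.~4.1]{BN22} holds as printed whenever $a\le2m$.
\end{corollary}

\begin{proof}
Equation~\eqref{eq:kappa} says that $c_1\kappa=c_2+M(H+a\|\psi\|_\infty)$,
which gives~\eqref{eq:C1}. Multiplying this identity by $c_3/c_1$ and adding
$c_4+a\|\yr\|_\infty$ gives
\[
 H=c_4+c_2c_3/c_1+a\|\yr\|_\infty+p\,(H+a\|\psi\|_\infty),
\]
so the first fraction in~\eqref{eq:BN} equals~$H$. The right-hand side
of~\eqref{eq:BN} equals $\gamma a\alpha\lambda/2\le m\alpha\lambda$, and
\eqref{eq:C2} follows.
\end{proof}

\begin{remark}
Step~2 uses neither~\eqref{eq:C2} nor any bound on the error. It applies to
every input $u=-k(t)e$ with $k\ge0$ and $\|Au\|\le M$, even one that fails to
track. In~\cite{BN22} the term $(Au)^\top Ay$ is instead estimated through
$\|y\|\le\psi+\|\yr\|$, which is available only inside the funnel. That
estimate is the reason for the exit time there, and also for the summand
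$ap\|\psi\|_\infty$ in~\eqref{eq:BN}.
\end{remark}

\section{Counterexample}\label{sec:example}

We show that Corollary~\ref{cor:BN} covers every matrix for which the printed
statement is true. With $\gamma=1$ and $\psi\equiv1$, condition~\eqref{eq:BN}
admits reference speeds of nearly $a\alpha/2$ when $\alpha$ is large. Along the
weakest eigendirection of~$A$, however, the control force is at most $m\alpha$.

\begin{proposition}\label{prop:counter}
Let $A$ be symmetric and positive definite with $a>2m$. Then there are data
which satisfy all hypotheses of~\cite[Thm.~4.1]{BN22} and for which no solution
of \eqref{eq:sde}, \eqref{eq:control} satisfies~\eqref{eq:goal}.
\end{proposition}

\begin{proof}
Choose a unit vector~$v$ with $Av=mv$ and a number $b\in(m,a/2)$. With
$R:=b/(b-m)$, take
\[
 V=0,\qquad Z=0,\qquad\psi\equiv1,\qquad\yr(t)=\min\{b\alpha t,R\}\,v .
\]
Since $\|Ax\|^2\ge m\,x^\top Ax$, assumptions (A1)--(A3) hold with
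\[
 c_1=2m,\qquad c_2=\tr A,\qquad c_3=\frac m{a\alpha},\qquad c_4=1 .
\]
Then $c_3M=pc_1$ for $p=\frac12$, and \eqref{eq:init} holds for the $\kappa$
in~\eqref{eq:kappa}. Condition~\eqref{eq:BN} with $\gamma=1$ becomes
\begin{equation}\label{eq:ex}
 2+\frac{\tr A}{a\alpha}+a+2aR+b\alpha<\frac{a\alpha}2 .
\end{equation}
Because $b<a/2$, we can fix $\alpha$ so large that this is true.

Suppose that a solution satisfies~\eqref{eq:goal}. Then $\|u\|\le\alpha$. The
function $\eta:=v^\top y$ solves $\dot\eta=-m\eta+m\,v^\top u$ with
$\eta(0)=0$, so $\eta(t)\le\alpha(1-\exp(-mt))\le m\alpha t$. At
$t_*:=R/(b\alpha)$ we obtain
\[
 \|e(t_*)\|\ge R-\eta(t_*)\ge R\,(1-m/b)=1=\psi(t_*),
\]
which contradicts~\eqref{eq:goal}.
\end{proof}

For instance, take $A=\operatorname{diag}(1,6)$, $b=R=2$ and $\alpha=40$. Then
\eqref{eq:ex} reads $112+\frac7{240}<120$, yet the error cannot stay inside the
funnel on $[0,\frac1{40}]$. The double-well example in~\cite[Sec.~5]{BN22} has
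$A=aI$ and is not affected by this correction.

\section{Conclusion}\label{sec:conclusion}

Because the saturated feedback always opposes the error, the mean energy can be
bounded without reference to the funnel. Under (A1)--(A3) and
\eqref{eq:C1}--\eqref{eq:init}, feasibility then follows from one linear
differential inequality for the energy and one estimate at the funnel boundary.
This proves the theorem of Berger and N\"uske as printed for all biasing
matrices of condition number at most two, which are exactly the matrices for
which it is true. For arbitrary symmetric positive definite~$A$ the theorem
holds with the factor $\gamma=2\lambda_{\min}(A)/\|A\|$ in its feasibility
inequality.

\end{document}
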